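# The Random Euclidean *m*-Peripatetic Salesman Problem: A Logarithmic Threshold for Exactness of the 2-Index Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *m-Peripatetic Salesman Problem* ($m$-PSP) asks for $m$ edge disjoint Hamiltonian cycles of least total length. We study it on $n$ independent random points of $[0,1]^d$, where $d\ge2$ is fixed and the density is bounded away from zero and infinity. We prove that there are constants $C_1,C_2>0$ with the following properties. If $C_1\log n\le m\le (n-1)/2$, then with high probability every shortest $2m$-regular spanning subgraph splits into $m$ Hamiltonian cycles, and a randomized polynomial algorithm solves the $m$-PSP exactly. If $2\le m\le C_2\log n$, then with high probability even the stronger 2-index relaxation of Duchenne, Laporte and Semet has a positive gap. The main tool is a decomposition theorem for graphs that may be arbitrarily sparse: for large $m$, every $2m$-regular graph containing the $\lfloor m^{0.95}\rfloor$-th power of a Hamiltonian path has a Hamiltonian decomposition.

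**Key Words:** Peripatetic Salesman Problem, Hamiltonian Decomposition, Probabilistic Analysis, Exact Algorithms.

## 1 Introduction

The Euclidean *m-Peripatetic Salesman Problem* ($m$-PSP) is specified by a set $V$ of $n$ points of $\mathbb R^d$ and a positive integer $m\le(n-1)/2$. Any two points $u,v$ are joined by an edge whose cost is their distance $|uv|$. A solution is a family of $m$ Hamiltonian cycles, no two of which share an edge, and $z^*$ denotes the least total cost of a solution. The case $m=1$ is the *Traveling Salesman Problem* (TSP).

The problem is due to Krarup [14]. De Kort [4, 5] gave lower bounds and a branch-and-bound algorithm, and De Brey and Volgenant [3] identified polynomial cases of the 2-PSP with specially structured costs. Ageev and Pyatkin [1] obtained a 2-approximation for the metric 2-PSP. For independent random edge costs, asymptotically optimal heuristics are known (see, e.g., [13]).

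Duchenne, Laporte and Semet [7, 8] based their exact algorithms on a *2-index relaxation*, which looks for a cheapest $2m$-regular and $2m$-edge-connected spanning subgraph. One must then solve the *feasibility problem* of splitting this subgraph into Hamiltonian cycles. That problem is NP-complete in general [18], and it takes most of their computing time. Yet Table 1 of [8] shows a clear pattern. Among the random Euclidean instances that were solved, none with $m\ge3$ needed a feasibility cut, and none with $m\ge5$ needed a subtour elimination constraint in the 2-index model.

Results on the TSP suggest that such behaviour should disappear on large instances. Frieze and Pegden [12] proved that on random points the 2-factor and Held–Karp bounds fall short of the optimum by a constant factor, and that branch-and-bound with these bounds takes nearly exponential time.

This article determines, up to a constant factor, the values of $m$ for which the relaxation remains exact. Let $z_2$ be the value of the 2-index relaxation and let $z_F$ be the least cost of a *$2m$-factor*, that is, a simple $2m$-regular spanning subgraph. Then $z_F\le z_2\le z^*$. Fix $d\ge2$, and draw the points independently from a density on $[0,1]^d$ bounded away from zero and infinity. We prove the following statements, with constants depending only on $d$ and on the density bounds.

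1. If $m\ge C_1\log n$, then with high probability $z_F=z_2=z^*$, and an optimal $m$-PSP solution can be found in expected polynomial time.
2. If $2\le m\le C_2\log n$, then with high probability $z_2<z^*$.
3. If $m$ lies between a large constant and $C_2\log n$, then both $z^*-z_2$ and $z^*-z_F$ have expectation $e^{-\Theta(m)}n^{1-1/d}$.

The first statement follows from a deterministic theorem on evenly spread point sets. It requires Hamiltonian decompositions of graphs that are sparse and have large diameter. The decomposition theorems of Kühn and Osthus [15] and of Csaba et al. [2] need degrees linear in $n$. The approximate decompositions of Draganić et al. [6] need pseudorandomness. For random geometric graphs, Müller, Pérez-Giménez and Wormald [17] obtain any fixed number of disjoint Hamiltonian cycles. We prove a decomposition theorem whose only assumption, besides regularity of large even degree, is the presence of a high power of a Hamiltonian path.

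Section 2 recalls the model and the results that we quote. Section 3 proves the decomposition theorem, and Section 4 applies it to optimal $2m$-factors. Random instances are treated in Section 5. The algorithm is stated in Section 6, and conclusions follow in Section 7.

## 2 2-index formulation and known results

For $S\subset V$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and let $c_e$ be the cost of edge $e$. In cut form, the model of [7, 8] is

$$\text{minimize }\sum_e c_ex_e$$

subject to

$$\sum_{e\in\delta(\{v\})}x_e=2m\qquad(v\in V),\tag{1}$$

$$\sum_{e\in\delta(S)}x_e\ge2m\qquad(\emptyset\ne S\subsetneq V),\tag{2}$$

and $x_e\in\{0,1\}$ for all $e$. Dropping (2) leaves the minimum $2m$-factor problem, which is solvable in polynomial time by weighted matching [19]. Throughout, arithmetic operations and comparisons on costs count as single steps.

We write $N(v)$ for the set of neighbours of $v$. A *linear forest* is a union of vertex disjoint paths, where a path may be a single vertex. We use the following published results.

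* **(Kühn and Osthus [15, Theorems 1.1 and 1.2, Lemma 13.1].)** Let $\nu$ be sufficiently large. Consider an orientation of a simple graph on $\nu$ vertices in which all indegrees and outdegrees equal $r\ge2\nu/5$. Its arcs can be partitioned into $r$ directed Hamiltonian cycles, in polynomial time.
* **(Walecki; see [15].)** A complete graph of odd order decomposes into Hamiltonian cycles. By deleting a vertex, a complete graph of even order decomposes into Hamiltonian paths.
* **(König; see [19].)** A bipartite multigraph of maximum degree at most $\Delta$ has a proper edge colouring with $\Delta$ colours, computable in polynomial time.
* **(Local lemma; Moser and Tardos [16].)** Consider events determined by independent random variables. Suppose that each has probability at most $\pi$ and shares variables with at most $b$ others, where $e\pi(b+1)\le1$. Then some outcome avoids all the events, and resampling finds one in an expected polynomial number of steps.

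## 3 Solving the feasibility problem

**Lemma 1.** *Consider a bipartite graph with all degrees in $[\Delta-\theta,\Delta]$, and a partition of each of its two sides into classes. There is a proper edge colouring with $\Delta$ colours in which each colour is missing at no more than $\lceil\theta|A|/\Delta\rceil$ vertices of each class $A$.*

*Proof.* For each class $A$, add $\lceil\theta|A|/\Delta\rceil$ dummy vertices on the opposite side. Join them to $A$, using parallel edges if necessary, so that every vertex of $A$ has degree $\Delta$ and every dummy has degree at most $\Delta$. Apply König's theorem. Every vertex of $A$ now meets every colour, and each dummy meets a colour at most once. Delete the dummies. □

**Lemma 2.** *Let $j$ vertex disjoint paths have their ends in a set $U$. Suppose that some pairs of vertices of $U$ are declared available, and that each vertex of $U$ lies in at most $\kappa$ unavailable pairs. If $j\ge2\kappa+3$, the paths can be joined into one cycle by $j$ available pairs.*

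*Proof.* Join the paths into a cycle by $j$ arbitrary pairs, called connectors. Suppose that a connector $xy$ is unavailable, and direct the cycle from $x$ to $y$. The connectors have distinct tails and distinct heads. Since $j>2(\kappa+1)$, there is a connector $x'y'$ for which $xx'$ and $yy'$ are both available pairs. Replacing $xy,x'y'$ by $xx',yy'$ gives a cycle with fewer unavailable connectors. Repeat. □

**Theorem 1.** *There is an $m_0$ with the following property. Let $G$ be a simple $2m$-regular graph with $m\ge m_0$. Suppose that its vertices are ordered $v_1,\dots,v_n$ so that $v_iv_j$ is an edge whenever $0<|i-j|\le m^{0.95}$. Then $G$ decomposes into $m$ Hamiltonian cycles. Given the ordering, they can be found in expected polynomial time.*

We cut the vertex set into cliques, and cover almost all edges between cliques by Hamiltonian cycles that use few edges inside the cliques. What remains is a ring of almost complete graphs, to each of which the Kühn–Osthus theorem applies.

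Three ingredients have precedents. Building linear forests from a random vertex partition and Walecki's paths follows Ferber, Fox and Jain [10]. Closing them through reserved vertex sets follows Ferber, Long and Sudakov [11]. The final splitting is in the spirit of the articulation pair technique of [8].

*Proof.* All asymptotic notation refers to $m\to\infty$ and is uniform in $n$.

**Blocks.** In the cyclic order $v_1,v_3,v_5,\dots,v_4,v_2$, any two vertices at most $m^{0.95}/2$ positions apart are adjacent. Put $w=v_1$. Cut the rest of this order into $b=\lfloor(n-1)/m^{0.94}\rfloor$ intervals $B_1,\dots,B_b$, called *blocks*, of size $s$ or $s+1$. Since $n>2m$, we have $b\ge 2$ and $s=(1+o(1))m^{0.94}$. Each $B_i\cup B_{i+1}$ is a clique, and $w$ is adjacent to all of $B_1\cup B_b$. Let $H$ consist of the edges joining different blocks. Every $v\ne w$ has degree $2m-s+O(1)$ in $H$.

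**Labels.** Let $q$ be a power of two with $m^{0.1}\le q<2m^{0.1}$. The projective plane of order $q$ has $p=q^2+q+1$ points and $p$ lines. Label each $v\ne w$ by a point so that each of the sets $N_H(v)$, $N_G(w)$ and $B_i$ contains a $1/p$ share of every label, up to an additive error of $m^{0.55}$.

Such a labelling exists by the local lemma. With independent uniform labels, a given set fails with probability at most $2p\exp(-m^{0.1})$ by Hoeffding's inequality, and it meets $O(m^2)$ other sets.

A *class* is the set of vertices of one block with one label. Its size is $(1+o(1))s/p=\Theta(m^{0.74})$. For a line $\ell$, let $U(i,\ell)$ be the set of vertices of $B_i$ with label on $\ell$. Then

$$|U(i,\ell)|=\Theta(m^{0.84}).\tag{3}$$

**Colours.** Let $g$ be the least integer such that

$$\Delta:=g(q^2-q)\ \ge\ (2m-s)/p+2m^{0.55}.$$

For each line $\ell$, decompose the complete graph on the $q^2$ points off $\ell$ into $q^2/2$ Hamiltonian paths, called *patterns*. Create $g$ colours for each pattern. Each line thus owns $t_0=gq^2/2=\Theta(m^{0.8})$ colours. Number the colours $1,\dots,t$, where $t=pt_0$, and put $r=m-t$. Since $2t=p\Delta q/(q-1)$ and $0\le p\Delta-(2m-s)=O(m^{0.75})$,

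$$0\le s-2r=O(m^{0.9})=o(s).\tag{4}$$

A vertex $v\neq w$ is *inner* for a colour if its label lies on the line owning that colour, and *outer* otherwise. Steps 1 to 5 turn every colour into a Hamiltonian cycle.

**Step 1 (Reserved edges and edges at $w$).** Let $n_a$ be the number of neighbours of $w$ with label $a$. The integers $n_a-2t_0$ sum to $2r$, and each equals $(1+o(1))s/p$. Split each of them into two parts differing by at most one, so that the first parts and the second parts both sum to $r$. We can therefore choose $r$-sets $I_1\subset B_1$ and $O_b\subset B_b$ such that $N_G(w)\setminus(I_1\cup O_b)$ contains exactly $2t_0$ vertices of each label.

By (4), this choice extends to disjoint $r$-sets $I_i,O_i\subset B_i$ for all $i$. *Reserve* the edges from $w$ to $I_1\cup O_b$, and a perfect matching between $O_i$ and $I_{i+1}$ for each $i<b$. Reserved edges will not be coloured. Delete the reserved matchings from $H$.

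The point-line incidence graph is regular and bipartite, so there is a bijection $a\mapsto\ell_a$ with $a\in\ell_a$. Colour the $2t_0$ unreserved edges from $w$ to label $a$ with the colours of $\ell_a$, using each twice. In every colour, $w$ is now joined to two inner vertices.

**Step 2 (Edges of $H$ with two different labels).** Two distinct points $a,a'$ are both missed by $q^2-q$ lines. They are therefore consecutive in the pattern of exactly $\Delta$ colours. The bipartite subgraph of $H$ between labels $a$ and $a'$ has all degrees in $[\Delta-O(m^{0.55}),\Delta]$. Colour it with these $\Delta$ colours by Lemma 1. Each of them is then missing at $O(m^{0.55+0.74-0.8})=O(m^{0.49})$ vertices of each class with label $a$ or $a'$.

The edges that receive a given colour in this step form matchings between consecutive labels of a path. They thus form a linear forest on the outer vertices. Define the *deficit* of a vertex in a colour as two minus its degree in that colour. We have two bounds.

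**(a)** For each colour and block, the outer vertices have total deficit $O(m^{0.74})$. Indeed, the two end classes of the pattern contribute $O(m^{0.74})$, and the others contribute $O(q^2m^{0.49})$.

**(b)** Each vertex has total deficit $O(m^{0.8})$ over the colours for which it is outer. Indeed, its label is missed by $q^2$ lines, so this total is at most

$$2t_0q^2-(q^2+q)\bigl(\Delta-O(m^{0.55})\bigr)=gq^2+O(m^{0.75}).$$

**Step 3 (Edges of $H$ with two equal labels).** These edges form a graph $H_0$ of maximum degree $O(m^{0.8})$. A colour is *admissible* for such an edge if the ends of the edge are inner for it. Each edge has $(q+1)t_0=\Theta(m^{0.9})$ admissible colours. We colour $H_0$ admissibly so that the following hold for every colour $c$.

**(c)** Inner vertices have degree at most one, and only $O(m^{0.8})$ of them in each block have degree one.

**(d)** For each $i<b$, some edge $f_{ic}$ of $H_0$ between $B_i$ and $B_{i+1}$ has colour $c$.

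**(e)** In each block, the sum of the degrees is even.

First choose the edges $f_{ic}$. For $i<b$ and $c<t$, also choose an edge $e_{ic}$ of $H_0$ between $B_i$ and $B_{i+1}$ for which both $c$ and $c+1$ are admissible, and provisionally give it both colours. A suitable label exists because any two lines meet. Make these choices one at a time, keeping the edges distinct and never repeating a colour at an inner vertex. Each choice has $\Theta(m^{1.48})$ candidates. Only $O(m)$ of them have been chosen before, or touch one of the $O(1)$ inner vertices of the two blocks at which a required colour is present.

Next colour the rest of $H_0$ greedily. Call an admissible colour *full* in a class if it is present at $m^{0.7}$ or more vertices of that class. At each vertex $O(m^{0.8})$ admissible colours are present, so a class has $O(m^{0.74+0.8-0.7})=o(m^{0.9})$ full colours. Each edge can therefore take an admissible colour that is present at neither end and full in neither of their classes. This gives (c), because $(q+1)(m^{0.7}+1)=O(m^{0.8})$.

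Finally, fix $i<b$ and put $W_i=B_1\cup\dots\cup B_i$. For $c=1,\dots,t-1$ in turn, give $e_{ic}$ whichever of its two colours leaves an even number of edges of colour $c$ in $\delta(W_i)$. These decisions affect no other cut $\delta(W_j)$. The cut $\delta(W_i)$ has even size because all degrees of $G$ are even. Its uncoloured edges are the $r$ edges from $w$ to $I_1$ and the $r$ reserved edges from $O_i$ to $I_{i+1}$. Hence colour $t$ also occurs in it an even number of times. The cut $\delta(W_b)$ contains each colour twice. So in each colour the degree sum over every $W_i$ is even, and (e) follows.

All unreserved edges that do not lie inside a block are now coloured, and every colour forms a linear forest.

**Step 4 (Saturating the outer vertices).** Suppose that $v\in B_i$ is outer and has positive deficit in a colour $c$ owned by $\ell$. Give colour $c$ to an uncoloured edge $vu$, where the *target* $u\in U(i,\ell)$ is isolated in colour $c$ and has been a target fewer than $m^{0.72}$ times for colours of $\ell$. Repeat until no such $v$ remains.

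To see that a target always exists, we count the excluded vertices.

* By (a) and (c), $O(m^{0.8})$ vertices of $U(i,\ell)$ are not isolated in colour $c$.
* By (a), $O(t_0m^{0.74}/m^{0.72})=O(m^{0.82})$ vertices have reached their limit for $\ell$.
* By (b), any vertex meets at most $O(m^{0.8})+(q+1)(m^{0.72}+1)=O(m^{0.82})$ edges coloured in this step.

By (3), some vertex is not excluded. Each new edge leads to a previously isolated vertex, so the colours remain linear forests. Property (e) is preserved, and each $f_{ic}$ is still a component of its forest. All path ends are now inner vertices.

**Step 5 (Closing the cycles).** Treat the colours one at a time. For a colour $c$ owned by $\ell$, treat the blocks in the order $i=1,\dots,b$. We maintain that, when $B_i$ is reached, colour $c$ is a linear forest in which all vertices of earlier blocks have degree two.

Call a pair in $U(i,\ell)$ available if it is uncoloured and its ends have different labels. Two points determine a line, so in this step such a pair can only be taken by a colour of $\ell$. Each vertex therefore lies in at most

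$$\kappa=O(m^{0.74})+O(m^{0.82})+2t_0=O(m^{0.82})$$

unavailable pairs.

Consider the paths of colour $c$ with an end in $B_i$. There are $\Theta(m^{0.84})$ of them, since all but $O(m^{0.8})$ vertices of $U(i,\ell)$ are isolated. By (e), an even number of them have exactly one end in $B_i$. Pair these paths, and join the other ends of each pair by an artificial edge. Apply Lemma 2, give colour $c$ to the connectors, and remove the artificial edges. Every vertex of $B_i$ now has degree two.

If $i<b$, the path $f_{ic}$ ensures that there was an artificial edge, so no cycle has been created. If $i=b$, all paths had both ends in $B_b$, and we obtain a Hamiltonian cycle.

**Step 6 (The remaining $r$ cycles).** The uncoloured edges form a $2r$-regular graph. It consists of the reserved edges and a graph $R_i$ on each block $B_i$. In $R_i$, the vertices of $I_i\cup O_i$ have degree $2r-1$ and all others have degree $2r$. By (4), each vertex has $o(r)$ non-neighbours in $R_i$. By Hall's theorem, $R_i$ contains a perfect matching between $I_i$ and $O_i$.

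Add a new vertex $w_i$. For each matching edge $xy$ with $x\in I_i$, form the directed triangle $w_i\to x\to y\to w_i$. The other edges of $R_i$ form a graph with even degrees, to which we give an Eulerian orientation. The result is an oriented graph on at most $s+2$ vertices, with all indegrees and outdegrees equal to $r=(1/2-o(1))s$.

Apply the Kühn–Osthus theorem and delete $w_i$. This decomposes $R_i$ into $r$ Hamiltonian paths of $B_i$. Exactly one starts at each vertex of $I_i$, and exactly one ends at each vertex of $O_i$. Concatenating these paths along the reserved edges yields $r$ Hamiltonian cycles of $G$, which complete the decomposition.

The labelling takes expected polynomial time, and all other steps take polynomial time. □

## 4 Solving the optimality problem

Let $k,\Lambda\ge1$. A set $V\subset[0,1]^d$ is *$(k,\Lambda)$-spread* if the cube can be divided into a grid of congruent subcubes, called *cells*, each containing between $k$ and $\Lambda k$ points.

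A $2m$-factor $F$ is *locally optimal* if

$$|ab|+|a'b'|\le|aa'|+|bb'|\tag{5}$$

for all distinct $a,b,a',b'$ with $ab,a'b'\in F$ and $aa',bb'\notin F$. Every minimum $2m$-factor is locally optimal.

In this section $d\ge2$, the set $V$ is $(k,\Lambda)$-spread, and $F$ is locally optimal. Adjacency refers to $F$, and constants depend only on $d$ and $\Lambda$. Put $D=2m$ and rescale so that the cells have side $h=(k/D)^{1/d}$. A union of cells of volume $x$ then contains between $xD$ and $\Lambda xD$ points. Since $n>D$, the whole cube has side at least $\Lambda^{-1/d}$. Taking $m/k$ large makes $h$ small and $D$ large.

We need one elementary inequality. If $\varphi$ is the angle at $o$ between $oa$ and $ob$, the law of cosines gives

$$|oa|+|ob|-|ab|=\frac{2|oa||ob|(1+\cos\varphi)}{|oa|+|ob|+|ab|}\ \ge\ \frac{1+\cos\varphi}{2}\min\{|oa|,|ob|\}.\tag{6}$$

**Lemma 3.** *There is a constant $R$ such that, if $h$ is small enough, all edges of $F$ have length at most $R$.*

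*Proof.* Choose a constant $\rho>0$ such that, for small $h$, every ball of radius $\rho$ contains at most $D/2$ points. Suppose that $uv\in F$ has large length $\lambda$. The cube has side at least $\lambda/\sqrt d$, so it has a subcube of side 4 containing the midpoint of $uv$. For $h\le1/2$, the set $A$ of points in this subcube has size at least $3^dD\ge9D$.

The set $Z=N(u)\cup N(v)$ contains $u$ and $v$, and has size at most $2D$. There are at least $7D\cdot D/2$ ordered pairs $(a,b)$ with $a\in A\setminus Z$, $ab\in F$ and $|ab|>\rho$. At most $2D^2$ of them have $b\in Z$. Fix one with $b\notin Z$.

Since $a$ is within $4\sqrt d$ of the midpoint, $|ua|+|av|=\lambda+O(1/\lambda)$. Interchanging $u$ and $v$ if necessary, assume that $\langle b-a,v-u\rangle\ge0$. For large $\lambda$, the angle at $a$ between $ab$ and $av$ is then at most $2\pi/3$. By (6), $|vb|\le|av|+|ab|-\rho/4$. Hence

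$$|ua|+|vb|\le|uv|+|ab|-\rho/4+O(1/\lambda).$$

This contradicts (5) once $\lambda$ exceeds a constant. □

**Lemma 4.** *For every $\eta>0$ there is a $\gamma(\eta)\in(0,\Lambda^{-1/d}]$ such that the following holds when $h$ is small enough. If $u,u'$ are distinct and non-adjacent, and $|uu'|\le\gamma(\eta)$, then all but at most $\eta D^2$ pairs in $N(u)\times N(u')$ are edges of $F$.*

*Proof.* Let $\gamma$ be small, and suppose that $h\le\gamma$ and $|uu'|\le\gamma$. Let $(a,b)\in N(u)\times N(u')$ be a pair that is not an edge. If $a\ne b$, then (5) gives $|ua|+|u'b|\le|uu'|+|ab|$, so that

$$|ua|+|ub|-|ab|\le2\gamma.$$

By (6), either $|ua|\le\sqrt\gamma$, or $|ub|\le\sqrt\gamma$, or the angle $\varphi$ at $u$ satisfies $\sin^2\varphi\le2(1+\cos\varphi)\le8\sqrt\gamma$. By Lemma 3, $|ub|\le R+\gamma$.

Thus, unless $|ua|\le\sqrt\gamma$, the point $b$ lies in a tube of bounded length and radius $O(\gamma^{1/4})$ around the line through $u$ and $a$. This is also true if $b=a$. Since $d\ge2$, the cells meeting such a tube contain $O(\gamma^{1/4})D$ points. The same bound holds for the ball of radius $\sqrt\gamma$ around $u$. There are therefore $O(\gamma^{1/4})D^2$ such pairs $(a,b)$. □

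**Theorem 2.** *For all $d\ge2$ and $\Lambda\ge1$ there is a constant $C\ge1$ with the following property. If $V\subset[0,1]^d$ is $(k,\Lambda)$-spread and $Ck\le m\le(n-1)/2$, then every locally optimal $2m$-factor decomposes into Hamiltonian cycles. In particular, $z_F=z_2=z^*$.*

*Proof.* If $m\ge2n/5$, apply the Kühn–Osthus theorem to an Eulerian orientation of $F$. We may thus assume that $D<0.8n$.

Let $\gamma\le\Lambda^{-1/d}$ be fixed and $h$ small. The cells can be grouped into a grid of *$\gamma$-boxes* with sides between $\gamma/(6\sqrt d)$ and $\gamma/(2\sqrt d)$. Points in the same box or in neighbouring boxes are within distance $\gamma$. Each box contains at least $\xi(\gamma)D$ points, where $\xi(\gamma)=(\gamma/(6\sqrt d))^d$. Define

$$\gamma_1=\gamma(1/10),\qquad\theta=\xi(\gamma_1)/100,\qquad\gamma_2=\gamma(\theta^2).$$

We claim that any two points within distance $\gamma_2$ are adjacent. Suppose that $u,u'$ are a counterexample, and put $S=N(u)$ and $T=N(u')$. By Lemma 4,

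$$\sum_{a\in S}|N(a)\setminus T|\le\theta^2D^2,\qquad\sum_{a\in T}|N(a)\setminus S|\le\theta^2D^2.\tag{7}$$

Let $S'$ be the set of $a\in S$ with $|N(a)\setminus T|\le\theta D$, and define $T'\subset T$ symmetrically. Let $Z$ be the set of points outside $T$ with at least $D/2$ neighbours in $S$. By (7), each of $S\setminus S'$, $T\setminus T'$ and $Z$ has at most $\theta D$ elements.

Take $a\in S'$, and let $z\ne a$ be a non-neighbour of $a$ within distance $\gamma_1$. By Lemma 4, at least $0.9D^2$ pairs $(x,y)\in N(a)\times N(z)$ are edges. At most $\theta D^2$ of them have $x\notin T$. By (7), at most $\theta^2D^2$ have $x\in T$ and $y\notin S$. Hence $z$ has at least $D/2$ neighbours in $S$, and so $z\in T\cup Z$.

It follows that every point within distance $\gamma_1$ of $a$ belongs to $T'$, unless it lies in

$$\{a\}\cup(N(a)\setminus T)\cup Z\cup(T\setminus T').$$

For large $D$ this set has at most $4\theta D$ elements. Consequently, if a $\gamma_1$-box meets $S'$, then this box and each of its neighbours have at least 95% of their points in $T'$. The same holds with $S'$ and $T'$ interchanged. The set $S'$ is nonempty and the grid of boxes is connected, so every box has at least 95% of its points in $T'$. Thus $D\ge0.95n$. This contradiction proves the claim.

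Now order the $\gamma_2$-boxes in snake fashion, so that consecutive boxes are neighbours, and list the points box by box. Two points at most $\xi(\gamma_2)D$ positions apart lie in the same box or in consecutive boxes. By the claim they are adjacent. For large $C$ we have $m\ge m_0$ and $\xi(\gamma_2)D\ge m^{0.95}$, so Theorem 1 applies. □

No relation between $m$ and $\log n$ is needed here. For example, if one point is placed arbitrarily in each cell of a grid, the theorem applies to all feasible $m$ above a constant.

## 5 Random Euclidean instances

In this section $V$ consists of $n$ independent points with a density $f$ on $[0,1]^d$, where $d\ge2$ and $0<f_0\le f\le f_1<\infty$. Constants depend only on $d,f_0,f_1$.

A subcube $Q$ is *balanced* if it contains between $f_0n\operatorname{vol}(Q)/2$ and $2f_1n\operatorname{vol}(Q)$ points. By Chernoff's inequality,

$$\Pr(Q\text{ is not balanced})\le2\exp(-f_0n\operatorname{vol}(Q)/8).\tag{8}$$

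### 5.1 Upper bounds on the gap

**Theorem 3.** *There are constants $\alpha>0$ and $m_1$ such that the following hold for $m_1\le m\le(n-1)/2$.*

*(i) With probability at least $1-ne^{-\alpha m}$, every minimum $2m$-factor decomposes into Hamiltonian cycles.*

*(ii) $\mathbb E(z^*-z_F)\le e^{-\alpha m}n^{1-1/d}$.*

*Proof.* Put $\Lambda=16f_1/f_0$ and take $C$ from Theorem 2. Choose a power of two $L$ such that $\mu=n/L^d$ satisfies $m/(2^dC)<\mu\le m/C$, and divide the cube into $L^d$ cells. Put $k=f_0\mu/4$. For large $m$ we have $1\le k\le m/C$.

A balanced cell contains between $2k$ and $\Lambda k/2$ points. So if all cells are balanced, $V$ is $(k,\Lambda)$-spread. There are at most $n$ cells, and (i) follows from (8) and Theorem 2.

For (ii), we move some points to obtain a spread set. Start with the whole cube, which is balanced. Split a cube into its $2^d$ dyadic children whenever it is larger than a cell and all these children are balanced. This ends with a partition into balanced cubes, each of which is a cell or has an unbalanced child. In each cube of the latter kind, redistribute the points as equally as possible among its cells. The resulting set $V'$ is $(k,\Lambda)$-spread.

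Let $X$ be the total distance moved. Summing over dyadic cubes of side $2^j/L$ and using (8), we obtain

$$\mathbb EX\le\sum_{j\ge1}2f_1n\cdot\frac{2^j\sqrt d}{L}\cdot2^{d+1}\exp\bigl(-f_0\mu2^{d(j-1)}/8\bigr)=O\bigl(n^{1-1/d}\mu^{1/d}e^{-f_0\mu/8}\bigr).$$

The move changes the cost of every $2m$-factor by at most $2mX$. Since $z^*=z_F$ on $V'$ by Theorem 2, we have $z^*-z_F\le4mX$ on $V$. As $\mu=\Theta(m)$, this proves (ii). □

### 5.2 Lower bounds on the gap

We now construct a configuration of $O(m)$ points that forces a gap, whatever the rest of the instance may be. Frieze and Pegden [12] used this strategy for the TSP, including a surrounding ring of points and a rerouting move like the one below. Here the cycles must also be kept edge disjoint, and the geometry must not depend on $m$.

We write $\operatorname{len}$ for total length, and $\operatorname{TSP}(P)$ for the length of a shortest tour through $P$.

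**Lemma 5.** *For every $X>0$ there are a finite set $P$ within distance $1/20$ of the origin, and a loopless, 4-regular, 4-edge-connected multigraph $M$ on $P$, such that $\operatorname{len}(M)\le2\operatorname{TSP}(P)-X$.*

*Proof.* By scaling, it suffices to obtain an arbitrarily large difference with $P$ in a unit square. Fix an integer $j\ge2$. Let $\Gamma$ be the brick wall formed by

* the boundary of the square,
* the horizontal segments across it at heights $i/j$, and
* the vertical segments from $(l/j,i/j)$ to $(l/j,(i+1)/j)$, for $0<l<j$ and $0\le i<j$ with $l+i$ even.

This plane graph is 2-edge-connected and has degrees two and three. All $(j-1)^2$ interior grid points have degree three.

Subdivide $\Gamma$ into edges of length $1/(j\nu)$, with $\nu\ge3$, and double every edge. The result is 4-edge-connected. Delete each vertex of degree six and join its three neighbours by a triangle. This defines a 4-regular multigraph $M$ on a set $P_\nu$, and $\operatorname{len}(M)\le2\operatorname{len}(\Gamma)$ by the triangle inequality. Given a cut of $M$, put each deleted vertex on the side containing the majority of its neighbours. This gives a cut of the doubled graph of the same size. Hence $M$ is 4-edge-connected.

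By the Arzelà–Ascoli theorem, there is a closed Lipschitz curve containing $\Gamma$ whose length is at most $\liminf_{\nu\to\infty}\operatorname{TSP}(P_\nu)$. Consider the disjoint open balls of radius $1/(2j)$ around the interior grid points, and let $\psi$ be the distance from the moving point of the curve to one of their centres.

By Banach's indicatrix formula, the length of the curve in that ball is at least $\int_0^{1/(2j)}|\psi^{-1}(x)|\,dx$. For almost every $x$, the set $\psi^{-1}(x)$ is finite and $x$ is not a local extreme value of $\psi$. The set then has even size, because the curve is closed. For $0<x<1/(2j)$ it has size at least three, and hence at least four.

The curve therefore has length at least $4/(2j)$ in each ball, where $\Gamma$ has length $3/(2j)$. Outside the balls it is at least as long as $\Gamma$. Thus

$$\liminf_{\nu\to\infty}\operatorname{TSP}(P_\nu)\ge\operatorname{len}(\Gamma)+\frac{(j-1)^2}{2j}.$$

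Take $j$, and then $\nu$, large. □

Fix a finite set $Y$ of unit vectors such that every direction is within angle $\pi/6$ of one of them, and put $K=|Y|$. Take $P$ and $M$ from Lemma 5 with $X=2K+2$. The elements of $P\cup Y$ are called *sites*. Let $\varepsilon>0$ be sufficiently small in terms of the sites. All these objects depend only on $d$.

A subcube is a *trap* if, after translating and scaling it to $[-2,2]^d$,

* every point of $V$ in it is within $\varepsilon$ of a site, and
* every site has at least $20|P|m$ points of $V$ within distance $\varepsilon$.

The points near a site form its *cluster*. The *core* is the union of the clusters of $P$. It lies within distance $1/10$ of the origin.

**Lemma 6.** *If $m\ge2$ and $V$ has $\tau$ disjoint traps of side $4\sigma$, then $z^*-z_2\ge\tau\sigma$.*

*Proof.* Scale so that $\sigma=1$. When discussing a trap, we put the origin at its centre.

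We use the following *repair* to eliminate parallel edges. Let $xy$ be an edge of a cycle in a $2m$-regular multigraph, and let $Z$ be a cluster contained in that cycle. Direct the cycle from $x$ to $y$. Since $|Z|>4m+2$, some $z\in Z$ is neither equal nor adjacent to $x$, and has a successor $z'$ that is neither equal nor adjacent to $y$. Replace $xy,zz'$ by $xz,yz'$.

This gives a cycle on the same vertices, and neither new edge is parallel to another edge. The cost increases by at most $|xz|+|zy|-|xy|$. So we may insert edges into cycles without regard to repetitions, and then repair in turn those still present. The price is that each inserted edge $xy$ is charged $\max_{z\in Z}(|xz|+|zy|)$ instead of $|xy|$.

Fix an optimal $m$-PSP solution.

**Step 1 (Each cycle enters each core at most $K$ times).** For every point $a$ outside the core there is a $y(a)\in Y$ with

$$\|a-y(a)\|\le\|a\|-1/2.$$

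This is clear if $a$ lies in a cluster of $Y$. Otherwise $\|a\|\ge2$, and it follows from $\|a\|^2-\sqrt3\|a\|+1\le(\|a\|-1/2)^2$.

Suppose that a directed cycle of the solution enters the core more than $K$ times. It then has two entering arcs $ag$ and $a'g'$ with $y(a)=y(a')$. Replace them by $aa'$ and $gg'$, which gives another Hamiltonian cycle. Repair $aa'$ through the cluster of $y(a)$, and $gg'$ through a core cluster. The total charge is at most $\|a\|+\|a'\|-1+2\varepsilon+2/5$. The two removed edges cost at least $\|a\|+\|a'\|-1/5$. This contradicts optimality.

**Step 2 (Splitting two cycles).** We modify two cycles of the solution and leave the others unchanged. Fix $p_0\in P$. For one trap and one of the two cycles, partition the vertices of the cycle into the clusters of $P\setminus\{p_0\}$ and one remaining *main* part. Delete the edges between different parts, and close each part into a cycle in its induced cyclic order. Repair each inserted edge through its own cluster, or through the cluster of $p_0$ in the case of the main part.

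Each vertex gains as many edges as it loses, so the charges can be assigned to the ends of the deleted edges. An end in the core is charged at most $2\varepsilon$. An end outside the core is charged at most the length of its deleted edge plus $1/5$. There are at most $2K$ ends of the second kind.

All edges between different core clusters are deleted. Let $\lambda$ be the sum, over these edges, of the distances between the corresponding sites. There are at most $\lambda/\omega$ such edges, where $\omega$ is the minimum distance in $P$. The cycle met the core in at most $K$ paths, so $\lambda\ge\operatorname{TSP}(P)-K/10$. For small $\varepsilon$, the cost therefore changes by at most

$$-\lambda+6\varepsilon\lambda/\omega+2K(1/5+2\varepsilon)\ \le\ K-\operatorname{TSP}(P).\tag{9}$$

Do this for both cycles and all traps, always continuing with the cycle on the main part. Treating one trap removes no edge inside another core. Hence the number of edges leaving that core does not increase, and the bound of Step 1 remains valid.

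**Step 3 (Reconnecting along $M$).** Direct all cycles. In each trap, the cluster of each $p\in P$ lies on two of the modified cycles. On each of these, select an arc $zz'$ with $z$ in that cluster. Choose the $2|P|$ arcs of a trap so that ends of different arcs are distinct and non-adjacent. This is possible because each earlier arc excludes at most $4(2m+1)\le10m$ choices of $z$. Arcs selected in different traps have different tails.

Delete all selected arcs. Each site of $P$ now has four free ends. Join the free ends of each trap according to the edges of $M$. Each new edge has an end in a cluster of $P\setminus\{p_0\}$ of its own trap, and no end in such a cluster of another trap. The whole graph is therefore again simple and $2m$-regular.

The ends $z$ and $z'$ are within $\varepsilon$ and $\varepsilon+|zz'|$ of their site, respectively. So this step adds at most $\operatorname{len}(M)+4|P|\varepsilon$ per trap. With (9), the total change per trap is at most

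$$2K-2\operatorname{TSP}(P)+\operatorname{len}(M)+4|P|\varepsilon\le-1.$$

**Step 4 (Checking constraints (2)).** The $m-2$ unchanged cycles cross every cut twice or more. It suffices to show that the 4-regular graph replacing the other two is 4-edge-connected.

Suppose that $|\delta(A)|=4$, and that shrinking $A$ and shrinking its complement both give 4-edge-connected graphs. Then the original graph is 4-edge-connected. Indeed, a cut $\delta(S)$ that survives in neither shrunken graph satisfies

$$|\delta(S)|\ge|\delta(S\cap A)|+|\delta(S\cup A)|-|\delta(A)|\ge4.$$

Apply this first to each cluster of $P\setminus\{p_0\}$. Shrinking its complement gives a union of two Hamiltonian cycles, so we may shrink the cluster. Apply it next to the set of shrunken vertices of each trap. Shrinking its complement gives $M$, so we may shrink this set as well. What finally remains is a union of two Hamiltonian cycles, which is 4-edge-connected. □

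**Theorem 4.** *There is a constant $\beta$ such that, for $2\le m\le(n-1)/2$,*

$$\Pr\bigl(z^*-z_2\ge e^{-\beta m}n^{1-1/d}\bigr)\ \ge\ 1-2\exp(-ne^{-\beta m}).$$

*Proof.* The statement is trivial unless $n\ge e^{\beta m}\log2$. By taking $\beta$ large, we may thus assume that $n/m$ exceeds any given constant. Put $A=40|P|(|P|+K)/f_0$, and divide the cube into $L^d$ cells, where $Am\le n/L^d\le2^dAm$.

By (8), each cell is balanced with probability at least $3/4$. Moving one point changes the number of balanced cells by at most two. By McDiarmid's inequality, at least half of the cells are balanced, except with probability $\exp(-\Omega(n/m^2))$.

Condition on the cell containing each point. A balanced cell has $O(m)$ points, and at least $20|P|m$ points per site. Assign its points to the sites in a fixed way, with at least this many for each site. Each point falls in the ball around its assigned site with probability bounded below by a positive constant, independently of the others. The balanced cells are therefore traps independently, each with probability at least $e^{-O(m)}$.

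By Chernoff's inequality there are at least $ne^{-O(m)}$ traps, except with probability $\exp(-ne^{-O(m)})$. Each has side $1/L\ge n^{-1/d}$. The result follows from Lemma 6. □

## 6 Algorithm

The proofs of Theorems 1 and 2 give an exact algorithm without branching. Its constants depend on $d$ and $\Lambda$.

**Factor algorithm**

**Step 1 (Test).** Try all grids with at most $n$ cells to check whether $V$ is $(k,\Lambda)$-spread for some $1\le k\le m/C$. If it is not, stop without a solution.

**Step 2 (Relaxation).** Compute a minimum $2m$-factor $F$ by weighted matching.

**Step 3 (Decomposition).** If $m\ge2n/5$, apply the Kühn–Osthus algorithm to an Eulerian orientation of $F$. Otherwise list the points box by box as in Theorem 2, and apply Theorem 1.

The algorithm runs in expected polynomial time on every input. Any solution that it returns has cost $z_F$ and is therefore optimal.

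**Theorem 5.** *Fix $d\ge2$ and $0<f_0\le f_1<\infty$. There are constants $C_1,C_2>0$ such that the following hold for large $n$, when the points are drawn independently from a density on $[0,1]^d$ with values in $[f_0,f_1]$.*

*(i) If $C_1\log n\le m\le(n-1)/2$, then with probability at least $1-1/n$ we have $z_F=z_2=z^*$, and the factor algorithm with $\Lambda=16f_1/f_0$ returns an optimal $m$-PSP solution.*

*(ii) If $2\le m\le C_2\log n$, then $z_2<z^*$ with probability at least $1-2e^{-\sqrt n}$.*

*(iii) If $m_1\le m\le C_2\log n$, with $m_1$ as in Theorem 3, then $\mathbb E(z^*-z_2)$ and $\mathbb E(z^*-z_F)$ are both $e^{-\Theta(m)}n^{1-1/d}$.*

*Proof.* Take $C_1=2/\alpha$ and $C_2=1/(2\beta)$. The proof of Theorem 3(i) shows that the test in Step 1 fails with probability at most $ne^{-\alpha m}$, which gives (i). In (ii) and (iii) we have $ne^{-\beta m}\ge\sqrt n$. Theorem 4 then gives (ii) and the lower bounds in (iii). Theorem 3(ii) gives the upper bounds. □

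## 7 Conclusions

For $m\ge2$ and random points with a density bounded away from zero and infinity, the 2-index relaxation becomes exact when $m$ reaches order $\log n$. Above a sufficiently large multiple of $\log n$, with high probability neither subtour elimination constraints nor feasibility cuts are needed, and the $m$-PSP reduces to weighted matching. Between a large constant and a small multiple of $\log n$, the gap is positive with high probability and its expectation decreases exponentially with $m$. This agrees qualitatively with the experiments of [8]. Our constants are far too large to cover the instance sizes tested there or in the later work [9].

Two questions remain open. We do not know whether the threshold is sharp, in the sense that $C_1$ and $C_2$ can be taken arbitrarily close. We also do not know whether random instances with a large fixed $m$ can be solved exactly in polynomial time.
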